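# PAC-Learning a Nearly Optimal Decision Tree of Given Rank with Pruning and Grafting

Claude

*Autonomous unpublished manuscript*

A decision tree is pruned in order to obtain a concise tree that is as accurate as a concise tree can be. This paper shows that, when conciseness is measured by rank, this goal can be met in polynomial time up to a factor arbitrarily close to one. For an arbitrary target, let OPT be the least error of a tree of rank at most $r$. From random examples we find a tree of rank at most $r$ with error at most $(1+\gamma)\mathrm{OPT}+\varepsilon$, in time $n^{O(r+\log(1/\gamma))}(1/\varepsilon)^{O(\log(r+1))}$. The sampling distribution may be unknown and correlated, provided that long conjunctions have exponentially small probability. The sample size is logarithmic in $n$, and adversarial corruption of the sample is tolerated. The exponent of $n$ is optimal up to a constant factor if sparse parities with noise are hard. We also treat a bound on the number of leaves.

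## I. Introduction

Decision trees are commonly grown until they fit a training set and are then pruned [Breiman et al., 1984; Quinlan, 1987]. Kim [1993] asked for a PAC theory of this practice. He measured conciseness by the rank of Ehrenfeucht and Haussler [1989], allowed the target to have any rank, and sought a tree of prescribed rank $r$ in time polynomial in the number $n$ of attributes and in $1/\varepsilon$. He assumed the uniform distribution, and named more general distributions and other measures of conciseness as open directions.

Trees of fixed rank can be learned in polynomial time when the target is such a tree [Ehrenfeucht and Haussler, 1989], even with independent classification noise [Sakakibara, 1993]. Kim's analysis treats the pruning error as noise of this kind. However, the disagreements between a target and a concise tree are systematic. The problem therefore belongs to agnostic learning [Kearns et al., 1994], where the learner is compared with the error OPT of the best tree of rank at most $r$.

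Under the uniform distribution, a tree of rank $r$ can be cut at height $O(r+\log(1/\varepsilon))$ [Feldman et al., 2013]. An exhaustive search [Mehta and Raghavan, 2002] then reaches error $\mathrm{OPT}+\varepsilon$, and Blanc, Lange and Tan [2021] showed that this search withstands corrupted samples. This is the closest earlier work. Its time is $n^{O(r+\log(1/\varepsilon))}$, which is not polynomial even for rank one, the decision lists of Rivest [1987]. The faster methods of Gopalan et al. [2008] and Blanc, Lange, Qiao and Tan [2021] need membership queries.

Polynomial time has been reached for related classes. Mansour and Parnas [1998] treat conjunctions, and Daniely [2015] obtains error $(1+\gamma)\mathrm{OPT}+\varepsilon$ for halfspaces on the sphere. For halfspaces on the uniform cube, which include decision lists, Chandrasekaran et al. [2025] obtain $\mathrm{OPT}^{\Omega(1)}+\varepsilon$, and a later preprint comes within logarithmic factors of OPT [arXiv:2612.31815]. For threshold functions of degree $r$, which include trees of rank $r$, Diakonikolas and Kane [2019] obtain an error that tends to zero with OPT but is not proportional to it. These threshold algorithms do not return a tree of bounded rank. To our knowledge, no published polynomial-time algorithm attains error $O(\mathrm{OPT})+\varepsilon$ from random examples, even for rank one and the uniform distribution.

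We give a polynomial-time approximation scheme for every fixed rank (Theorem VI.1). Its output has rank at most $r$, and it needs no independence among the attributes. The idea is to compare the current tree with an unknown optimal tree. Either the optimal tree can be pruned early and the current tree grafted onto the cut, or the errors of the current tree show which path the optimal tree takes.

Section II describes the learning model. Section III gives notation and shows that pruning a consistent tree is not enough. The algorithm is presented in Section IV, and its error is determined in Section V. Section VI contains the main theorem and its limits. Section VII treats the number of leaves, and Section VIII concludes.

## II. PAC Learning When No Concise Tree Is Correct

Let $X_n=\{0,1\}^n$, where $n\ge 2$. Examples $(x,y)$ are drawn independently from a distribution on $X_n\times\{0,1\}$, and $D$ denotes the distribution of $x$. Nothing is assumed about the labels. The error of a tree $T$ is $e(T)=\mathrm{Prob}\{T(x)\ne y\}$, and $\mathrm{OPT}_r$ is the least error of a tree of rank at most $r$.

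A *literal* is a variable or its negation. A *term* $C$ is a set of literals on distinct variables, and its *width* is $|C|$. An instance satisfies $C$ if it satisfies every literal of $C$. We write $C+\ell$ for $C\cup\{\ell\}$.

**Definition II.0** *(A spread distribution)*: Let $K\ge1$ and $1/2\le\rho<1$. The distribution $D$ is $(K,\rho)$-*spread* if every term $C$ is satisfied with probability at most $K\rho^{|C|}$.

The following distributions are spread.

(i) The uniform distribution, and any distribution of density at most $K$ with respect to it.

(ii) Any distribution in which each variable, given the preceding ones, takes each value with probability at most $\rho$. Product distributions with bounded bias are of this kind.

(iii) An arbitrary distribution after each variable is flipped independently with probability $1-\rho$.

(iv) Any mixture of $(K,\rho)$-spread distributions.

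The learner is given $K$ and $\rho$, but not $D$. Constants in $O(\cdot)$ may depend on $\rho$ and on nothing else.

**Definition II.1** *(A corrupted sample: [Bshouty et al., 2002])*: An $\eta$-*corrupted sample* of size $m$ is obtained by drawing $m$ independent examples and letting an adversary, who sees them all, replace at most $\eta m$ of them by arbitrary examples.

## III. Binary decision trees

### 1. Definitions

**Definition III.0** *(Rank: [Ehrenfeucht and Haussler, 1989])*: A leaf has rank 0. A tree whose two subtrees have ranks $r_0$ and $r_1$ has rank $\max(r_0,r_1)$ if $r_0\neq r_1$, and rank $r_0+1$ otherwise.

The root is at level 0. A tree is *reduced* if no path tests a variable twice. In a reduced tree, the literals on the path to a node form the *term of that node*. To *prune* at a node is to replace its subtree by a leaf. Neither pruning nor replacing a node by one of its two subtrees increases the rank, the height or the number of leaves. In particular, any tree can be reduced without increasing these quantities.

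We write
$$[\ell_1\to T_1,\ \dots,\ \ell_t\to T_t;\ F]$$
for the tree that tests $\ell_1,\dots,\ell_t$ in order, follows $T_i$ at the first true literal $\ell_i$, and follows $F$ if all are false.

**Lemma III.1:** Let $r\ge 1$.

a) Every tree of rank at most $r$ has the form $[\ell_1\to T_1,\dots,\ell_t\to T_t;b]$, where $b$ is a leaf and each $T_i$ has rank at most $r-1$.

b) If each $T_i$ has rank at most $r-1$ and $F$ has rank at most $r$, then $[\ell_1\to T_1,\dots,\ell_t\to T_t;F]$ has rank at most $r$.

c) A tree of rank at most $r$ has at most $\binom{d+r}{r}$ nodes at level $d$. If its height is at most $d$, it has at most $\binom{d+r}{r}$ leaves.

**Proof:** A tree that is not a leaf has rank at most $r$ exactly when one subtree has rank at most $r-1$ and the other has rank at most $r$. This gives (a) and (b) by induction.

For (c), mark at each internal node one edge to a child of smaller rank. A path has at most $r$ marked edges. The nodes at level $d$, and likewise the leaves, are distinguished by the positions of the marked edges on their paths. Finally, $\sum_{i\le r}\binom di\le\binom{d+r}{r}$. ■

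### 2. Why pruning a consistent tree is not enough

If the target is the parity of all $n$ variables, every leaf above level $n$ is wrong on half of its instances. By Lemma III.1(c), $\mathrm{OPT}_r$ then tends to $1/2$ for fixed $r$ under the uniform distribution. So Theorem VI.2 of Kim [1993], which promises error $\varepsilon$ for every target, cannot hold as stated. Adding a multiple of $\mathrm{OPT}_r$ to its bound does not suffice either.

**Lemma III.2:** For every $r\ge1$ and $\varepsilon>0$ there is a target with the following property under the uniform distribution. We have $\mathrm{OPT}_1\le\varepsilon$. But if the procedure Findmin of Ehrenfeucht and Haussler is run on a sample containing every instance, trying variables in index order, then every pruning of its output to rank at most $r$ has error at least $1/2-\varepsilon$, however the new leaves are labelled.

**Proof:** Order the variables as $a_1,\dots,a_k,b_1,\dots,b_t,c$. Let the target be $a_1\oplus\dots\oplus a_k$ if all $b_i=1$, and $c$ otherwise. Predicting $c$ has error at most $2^{-t}$.

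For $k\ge2$ the target has rank exactly $k$. Indeed, it restricts to a parity of $k$ variables, and testing the $b_i$ first gives rank at most $k$ by Lemma III.1(b). The same holds with the parity complemented.

When $k\ge3$, both restrictions by $a_1$ thus have rank $k-1$, so Findmin puts $a_1$ at the root. Repeating the argument, its first $k-2$ levels test $a_1,\dots,a_{k-2}$. The target is balanced at every node of these levels. Hence a pruning of rank at most $r$ has error at least
$$\tfrac12\Big(1-2^{-(k-2)}\tbinom{k-2+r}{r}\Big).$$
Take $t$ and $k$ large. ■

## IV. Building a tree of a desired rank from its own errors

In Sections IV and V the sample $S$ is an arbitrary multiset of at most $m$ examples. No distribution is involved.

### 1. Definitions

Every example has weight $1/m$, and $\mu(E)$ is the weight of a multiset $E$. Let $E[C]$ consist of the examples of $E$ that satisfy the term $C$. Let $e_S(T,C)$ be the weight of the examples of $S[C]$ misclassified by $T$, and let $e_S(T)=e_S(T,\emptyset)$. Put
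$$\mathrm{opt}_j(C)=\min\{e_S(T,C): T \text{ has rank at most } j\}.$$

Fix a rational $\theta\in(0,1/8]$ such that
$$2^{H(2\theta)}\rho^{1-2\theta}\le\rho^{1/2},\tag{1}$$
where $H$ is the binary entropy function. This is possible because the left side tends to $\rho$ as $\theta\to0$. Let $w=\lceil 2/\theta\rceil$.

**Definition IV.0** *(Consensus and ball)*: The *consensus* $Z(E)$ of a nonempty multiset $E$ is the set of literals satisfied by at least a fraction $1-\theta$ of $E$. It is a term, since $\theta<1/2$. For a term $Y$, let $\mathrm{Ball}(Y)$ be the set of instances that violate at most $2\theta|Y|$ literals of $Y$.

**Lemma IV.1:** Let $E$ be nonempty.

a) If $\mu(E[C])\ge4^{-v}\mu(E)$, there is a term $U\subseteq C$ with $|U|\le wv$ and $C\subseteq Z(E[U])$.

b) If $Y\subseteq Z(E)$, at least half of $E$ lies in $\mathrm{Ball}(Y)$.

**Proof:** a) Start with $U=\emptyset$. While some literal of $C$ lies outside $Z(E[U])$, add it to $U$. Each addition multiplies $\mu(E[U])$ by less than $1-\theta$, and $E[U]$ always contains $E[C]$. So $\exp(-\theta|U|)\ge4^{-v}$, which gives $|U|\le wv$.

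b) An example of $E$ violates at most $\theta|Y|$ literals of $Y$ on average. Apply Markov's inequality. ■

Part (a) is a density increment argument of a standard kind. It is related to the method of De et al. [2015], who recover a term from the coordinates on which several satisfying assignments agree.

### 2. Pruning and grafting

Let $B$ be the current tree, and let $A=[\ell_1\to A_1,\dots,\ell_p\to A_p;b]$ be an optimal tree. Both have rank at most $j$. Prune $A$ after its first $t$ tests and graft $B$ onto the cut. The result $[\ell_1\to A_1,\dots,\ell_t\to A_t;B]$ still has rank at most $j$.

We cut at the first position where this loses little. At every earlier position, a noticeable share of all the errors of $B$ must pass along the path $\bar\ell_1,\bar\ell_2,\dots$. By Lemma IV.1(a), that path lies inside a consensus which is specified by only a few literals, however long the path is. If the consensus is short, we can try all of its subsets. If it is long, Lemma IV.1(b) shows that the sample is concentrated near one long term.

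The subtrees $A_i$ are approximated recursively. A path that carries few errors of $B$ is expensive to find, but the subtrees attached to it may be approximated more coarsely. This trade makes the exponent of $n$ the sum of $r$ and $\log(1/\gamma)$ and not their product.

### 3. A grafting algorithm

The procedure has two global parameters, an integer $d\ge1$ and a number $0<\tau<1$. Let $N=\lceil\log_2(1/\tau)\rceil$. Ties are broken by a fixed rule.

**Procedure Graft$(C,j,q)$**

Input: A term $C$ with $|C|\le d$, and integers $j,q\ge0$.

Output: A tree of rank at most $j$, or a *report* of a term of width $d$. A report ends the entire recursion.

1. Let $B$ be the leaf with the majority label of $S[C]$. If $j=0$, return $B$. Let $\xi=2^{-q-3}$.

2. Perform the following round $N$ times.

   a. Let $E$ be the examples of $S[C]$ misclassified by $B$. If $\mu(E)\le\tau$, return $B$. Otherwise start a directed graph with the single vertex $C$.

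   b. For each integer $u\ge0$ with $4^{-u}>\xi$, and each term $U$ with $|U|\le w(u+1)$ and $\mu(E[U])\ge\xi\mu(E)$, let $Z=Z(E[U])$.

      i) If $|Z|\ge d$, report any $d$ literals of $Z$.

      ii) Otherwise, for each term $C'$ with $C\subseteq C'\subseteq Z$ and each literal $\ell$ whose variable is not in $C'$, compute
      $$T=\mathrm{Graft}(C'+\ell,\ j-1,\ q+3-u).$$
      Add an edge from $C'$ to $C'+\bar\ell$, with label $\ell\to T$ and length $e_S(T,C'+\ell)$.

   c. Choose a path from $C$, possibly empty, and a tree $F\in\{0,1,B\}$. Choose them to minimize the length of the path plus $e_S(F,C'')$, where $C''$ is the end of the path. If the labels on the path are $\ell_1\to T_1,\dots,\ell_t\to T_t$, replace $B$ by $[\ell_1\to T_1,\dots,\ell_t\to T_t;F]$.

3. Return $B$.

The recursive calls are legal, since $|C'+\ell|\le d$ and $u<(q+3)/2$. Edges increase width, so step 2c is a shortest path computation in an acyclic graph. The quantity it minimizes is exactly the error on $C$ of the new tree. The output has rank at most $j$ by Lemma III.1(b).

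**Lemma IV.2:** If Graft$(\emptyset,r,q_0)$ reports $Y$, the examples of $S$ in $\mathrm{Ball}(Y)$ have weight at least $\sigma=\tau\,2^{-q_0-3r-1}$.

**Proof:** The reporting call is at recursion depth at most $r-1$, so it has $q\le q_0+3(r-1)$. Hence $\mu(E[U])\ge\xi\tau\ge2\sigma$. Apply Lemma IV.1(b) to $E[U]$. ■

**Lemma IV.3:** For $1\le r\le n$, the time of Graft$(\emptyset,r,q_0)$ is at most
$$n^{O(r+q_0)}\,(3r)^{O(d)}\,(m/\tau)^{O(1)}.$$

**Proof:** Put $L=q_0+4r$. A call at depth $i\le r$ is determined by the round and by the choices of $u$, $U$, $C'$ and $\ell$ in each of its $i$ ancestors.

The rounds and the literals $\ell$ give at most $(2nN)^r$ possibilities.

The last argument of the call is $q_0+3i-(u_1+\dots+u_i)\ge0$. So $\sum_k(u_k+1)\le L$. There are at most $2^L$ such sequences, and for each of them at most $(2n+1)^{wL}$ choices of the terms $U$.

Describe each set $C'\setminus C$ by the positions of its literals within $Z$, which has fewer than $d$ elements. These sets are disjoint parts of a term of width at most $d$. Together they are therefore described by a subset of $\{1,\dots,r\}\times\{1,\dots,d\}$ with at most $d$ elements. There are at most $(3r)^d$ such subsets.

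Thus the number of calls is at most
$$M=(r+1)(2nN)^r\,2^L(2n+1)^{wL}(3r)^d.$$
A round examines at most $L(2n+1)^{wL}$ pairs $(u,U)$. Distinct edges of a graph come from distinct calls, and so do distinct internal nodes of a constructed tree. The time is therefore polynomial in $M$, $m$ and $n$. Finally, $N^r\le r!\,3^N\le 3n^r/\tau^2$. ■

## V. Determining the error of grafting

Define
$$a_j(h)=4^j\,\tau\binom{h+j}{j}.$$

**Theorem V.0:** If Graft$(C,j,q)$ returns a tree $B$, then
$$e_S(B,C)\le(1+2^{-q})\,\mathrm{opt}_j(C)+a_j(d-|C|).$$

**Proof:** The proof is by induction on $j$. For $j=0$ the majority leaf is optimal. Let $j\ge1$. If the procedure returns in step 2a, its error is at most $\tau$ and the bound holds. So suppose that all $N$ rounds are completed. Put
$$h=d-|C|,\qquad \alpha=\mathrm{opt}_j(C),\qquad a=a_j(h)/4\ \ge\ \tau .$$
Consider a round that starts with a tree $B$ of error $\beta=e_S(B,C)$. We show that it ends with a tree of error
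$$\beta'\le\alpha+3\xi\beta+a.\tag{2}$$

*Where to prune.* Let $A=[\ell_1\to A_1,\dots,\ell_p\to A_p;b]$ attain $\mathrm{opt}_j(C)$, written as in Lemma III.1(a). We may assume that $A$ is reduced and tests no variable of $C$. For $0\le i\le p$ put
$$C_i=C\cup\{\bar\ell_1,\dots,\bar\ell_i\},\qquad \alpha_i=e_S(A,C_i),\qquad \beta_i=e_S(B,C_i).$$
Let $t$ be the least $i$ with $\beta_i\le\alpha_i+\xi\beta$, and let $F=B$. If there is no such $i$, let $t=p$ and $F=b$. In both cases
$$e_S(F,C_t)\le\alpha_t+\xi\beta,\tag{3}$$
$$\beta_i>\alpha_i+\xi\beta\quad\text{for all } i<t.\tag{4}$$

*The path $C_0,\dots,C_t$ is in the graph.* Fix $i<t$. By (4), $\xi\beta<\beta_i\le\beta$. So there is an integer $u_i\ge0$ with
$$4^{-u_i-1}\beta<\beta_i\le4^{-u_i}\beta,$$
and it satisfies $4^{-u_i}>\xi$. Since $\beta_i=\mu(E[C_i])$, Lemma IV.1(a) gives a term $U\subseteq C_i$ with $|U|\le w(u_i+1)$ and $C_i\subseteq Z(E[U])$. Also $\mu(E[U])\ge\beta_i>\xi\mu(E)$. Hence step 2b examines the pair $(u_i,U)$.

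No report was made, so $|C_i|<d$. In particular $t\le h$. Step 2b(ii), with $C'=C_i$ and $\ell=\ell_{i+1}$, creates an edge from $C_i$ to $C_{i+1}$. The subtree $A_{i+1}$ shows that $\mathrm{opt}_{j-1}(C_i+\ell_{i+1})\le\alpha_i-\alpha_{i+1}$. By induction, and since $2^{-(q+3-u_i)}=\xi2^{u_i}$, this edge has length at most
$$(1+\xi2^{u_i})(\alpha_i-\alpha_{i+1})+a_{j-1}(h-i-1).\tag{5}$$

*The length of the path.* Fix a value $u$ taken by some $u_i$, and let $k$ be the first index with $u_k=u$. The differences $\alpha_i-\alpha_{i+1}$ are nonnegative, so (4) gives
$$\sum_{i<t:\ u_i=u}(\alpha_i-\alpha_{i+1})\le\alpha_k<\beta_k\le4^{-u}\beta.$$
Consequently
$$\sum_{i<t}\xi2^{u_i}(\alpha_i-\alpha_{i+1})\le\xi\beta\sum_{u\ge0}2^{-u}=2\xi\beta.$$
The additive terms in (5) sum to at most
$$4^{j-1}\tau\sum_{g=0}^{h-1}\binom{g+j-1}{j-1}=4^{j-1}\tau\binom{h+j-1}{j}\le a.$$
So the path has length at most $\alpha-\alpha_t+2\xi\beta+a$. Step 2c may choose this path together with $F$. Adding (3) proves (2).

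*Iteration.* The first tree has error at most 1, and $\xi\le1/8$. By (2), the error after $N$ rounds is at most
$$\frac{\alpha+a}{1-3\xi}+(3/8)^N\le(1+8\xi)(\alpha+a)+\tau\le(1+2^{-q})\alpha+3a.$$
Since $3a\le a_j(h)$, the induction is complete. ■

Theorem V.0 holds for every sample. The distribution is needed only to deal with reports and to pass from the sample to the instance space.

## VI. Sample size sufficient for PAC learning

### 1. The main result

Put $\lambda=\rho^{1/2}$.

**Lemma VI.0:** If $D$ is $(K,\rho)$-spread and $Y$ has width $d$, then $D(\mathrm{Ball}(Y))\le K\lambda^d$.

**Proof:** Let $k=\lfloor2\theta d\rfloor$. Every instance of the ball satisfies some $d-k$ literals of $Y$. So the ball has probability at most $\binom dk K\rho^{d-k}\le K\,2^{H(2\theta)d}\rho^{(1-2\theta)d}$. Apply (1). ■

Given $r,\gamma,\varepsilon$ and $\delta$, let $q_0=\lceil\log_2(8/\gamma)\rceil$ and $\zeta=2^{-q_0}$. As functions of $d$, define
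$$G=\binom{d+r}{r},\qquad \tau=\frac{\varepsilon}{16\cdot4^rG},\qquad \sigma=\frac{\tau\zeta}{2\cdot8^r},\qquad \kappa=\frac{\zeta\sigma}{2}=\frac{\varepsilon\zeta^2}{64\cdot32^rG}.$$
This $\sigma$ is the one in Lemma IV.2. Let $d$ be the least positive integer with $2K\lambda^d\le\kappa$.

The binomial theorem gives $Gz^d(1-z)^r\le1$ for $0<z<1$. Taking $z=\lambda^{1/2}$, we get $G\lambda^d\le\lambda^{d/2}(1-\lambda^{1/2})^{-r}$. So $d$ exists, and
$$d=O\big(r+\log(K/(\gamma\varepsilon))\big).\tag{6}$$
Since $G\le2^{d+r}$, each of $G$, $1/\tau$, $1/\sigma$ and $1/\kappa$ is at most $(2^rK/(\gamma\varepsilon))^{O(1)}$. Finally, let
$$\Lambda=\ln\frac{8(n+2)^{2G}}{\delta},\qquad m=\left\lceil\max\left\{\frac{6}{\kappa}\ln\frac{2(2n)^d}{\delta},\ \frac{64\Lambda}{\zeta\varepsilon}\right\}\right\rceil .$$

**Procedure Learn$(S)$**

Input: A sample $S$ of $m$ examples.

Output: A tree of rank at most $r$ and height at most $d$.

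1. Run Graft$(\emptyset,r,q_0)$ on $S$.

2. If it reports $Y$, delete from $S$ all examples in $\mathrm{Ball}(Y)$ and go to step 1. The remaining examples keep their weight $1/m$.

3. Otherwise reduce the returned tree $T$ and prune it at every node of level $d$, labelling the new leaves arbitrarily. Return the resulting tree $Q$.

Step 2 follows the outlier removal principle of robust learning, as used by Klivans et al. [2009].

**Theorem VI.1:** Let $1\le r\le n$, $0<\gamma\le1$ and $0<\varepsilon,\delta<1$. Let $D$ be $(K,\rho)$-spread, and let the labels be arbitrary. Given an $\eta$-corrupted sample of size
$$m=\big(2^rK/(\gamma\varepsilon)\big)^{O(1)}\log(n/\delta),$$
Learn returns a tree $Q$ of rank at most $r$ which, with probability at least $1-\delta$, satisfies
$$e(Q)\le(1+\gamma)\,\mathrm{OPT}_r+(2+\gamma)\,\eta+\varepsilon.$$
The procedure needs to know neither $\mathrm{OPT}_r$ nor $\eta$. Its time is
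$$n^{O(r+\log(1/\gamma))}\cdot(K/\varepsilon)^{O(\log(r+1))}\cdot\log^{O(1)}(2/\delta).$$

**Proof:** *Time.* By Lemma IV.2, each deletion removes weight at least $\sigma$. So Graft is run at most $1+1/\sigma$ times. By (6) and $r\le n$,
$$(3r)^{O(d)}\le n^{O(r+\log(1/\gamma))}(K/\varepsilon)^{O(\log(r+1))}.$$
Lemma IV.3 now gives the stated time.

*The uncorrupted sample.* Let $S_0$ be the sample before corruption, and write $e_0$ for error on $S_0$. Let $A$ attain $\mathrm{OPT}_r$. Let $\mathcal H$ consist of $A$ and all trees with at most $G$ leaves. Listing the nodes of a tree in preorder shows that $|\mathcal H|\le2(n+2)^{2G}$. We claim that with probability at least $1-\delta$ both of the following hold.

(i) For every term $Y$ of width $d$, the examples of $S_0$ in $\mathrm{Ball}(Y)$ have weight at most $\kappa$.

(ii) Every $P\in\mathcal H$ satisfies $e_0(P)\le(1+\zeta)e(P)+\varepsilon/16$ and $e(P)\le(1+\zeta)e_0(P)+\varepsilon/16$.

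Each ball has probability at most $\kappa/2$ by Lemma VI.0. By the Chernoff bound, it violates (i) with probability at most $\exp(-\kappa m/6)$. There are at most $(2n)^d$ balls, so (i) fails with probability at most $\delta/2$.

For a fixed $P$, Bernstein's inequality shows that, except with probability $2\exp(-\Lambda)$,
$$|e_0(P)-e(P)|\le\sqrt{\frac{2e(P)\Lambda}{m}}+\frac{\Lambda}{m}\le\frac{\zeta}{2}e(P)+\frac{2\Lambda}{\zeta m}\le\frac{\zeta}{2}e(P)+\frac{\varepsilon}{32}.$$
This implies both inequalities of (ii). So (ii) fails with probability at most $\delta/2$. Assume (i) and (ii) from now on.

*Deletions.* Each deletion removes weight at least $\sigma$, of which at most $\kappa=\zeta\sigma/2$ is uncorrupted. The corrupted part is therefore at least $\sigma/2$, and the uncorrupted part is at most $\zeta$ times the corrupted part. So all deletions together remove uncorrupted weight at most $\zeta\eta$.

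Let $S'$ be the final sample. It is obtained from $S_0$ by adding weight at most $\eta$ and removing weight at most $(1+\zeta)\eta$.

*Error.* We have $a_r(d)=\varepsilon/16$. Theorem V.0, applied to $S'$, gives
$$e_{S'}(T)\le(1+\zeta)e_{S'}(A)+\varepsilon/16\le(1+\zeta)(e_0(A)+\eta)+\varepsilon/16.$$
Hence
$$e_0(T)\le(1+\zeta)(e_0(A)+2\eta)+\varepsilon/16.$$
After reduction, $T$ has at most $G$ nodes at level $d$. The instances reaching such a node lie in the ball of its term. By (i), the pruning in step 3 raises $e_0$ by at most $G\kappa\le\varepsilon/16$.

By Lemma III.1(c), $Q\in\mathcal H$. Applying (ii) to $Q$ and to $A$, we obtain
$$e(Q)\le(1+\zeta)^3\,\mathrm{OPT}_r+2(1+\zeta)^2\eta+\varepsilon.$$
Since $\zeta\le\gamma/8$, we have $(1+\zeta)^3\le1+\gamma$ and $2(1+\zeta)^2\le2+\gamma$. ■

For fixed $r$ and $\gamma$, the time is polynomial in $n$, $K$ and $1/\varepsilon$, and $Q$ has only $O(\log^r(2K/\varepsilon))$ leaves. Taking $K=1$ and $\gamma=\varepsilon$ recovers the time $n^{O(r+\log(1/\varepsilon))}$ of exhaustive search, with error $\mathrm{OPT}_r+2\eta+O(\varepsilon)$.

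### 2. Limits of the result

In the *noisy $k$-parity problem*, $x$ is uniform and one must distinguish two cases. In the first, $y$ is an independent fair coin. In the second, $y$ is the parity of $k$ unknown variables, flipped with probability $1/4$. The best known algorithms take time $n^{\Theta(k)}$ for fixed $k$ (see [Valiant, 2012]), and it is commonly conjectured that $n^{\Omega(k)}$ is necessary. The next lemma uses the familiar reduction from parity to agnostic learning, as in Kalai et al. [2008].

**Lemma VI.2:** Fix $r\ge1$ and $\gamma\le1/8$, and let $k=r+\lfloor\log_2(1/(8\gamma))\rfloor$. A learner that reaches error $(1+\gamma)\mathrm{OPT}_r+\gamma/2$ under the uniform distribution, with any kind of hypothesis, solves the noisy $k$-parity problem. One run of the learner and $O(\gamma^{-2})$ evaluations of its hypothesis suffice.

**Proof:** In the parity case, consider the tree that tests $k-r$ of the parity variables in turn and stops with label 0 as soon as one of them is 0. If all are 1, it tests the other $r$ and outputs the parity. This tree has rank $r$ and error $\frac12-\frac14 2^{-(k-r)}\le\frac12-2\gamma$. So the hypothesis of the learner has error at most $\frac12-\gamma$.

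In the other case, every hypothesis has error $\frac12$. A fresh sample of size $O(\gamma^{-2})$ distinguishes the two cases. ■

Under the conjecture, the exponent $O(r+\log(1/\gamma))$ is thus optimal up to a constant factor. In particular, the factor $1+\gamma$ cannot be replaced by 1 in polynomial time.

Some condition on $D$ is also necessary. For every constant $\varepsilon>0$, it is NP-hard to distinguish samples on which some conjunction has error at most $\varepsilon$ from samples on which every halfspace has error at least $1/2-\varepsilon$ [Feldman et al., 2012]. Conjunctions have rank at most one, and trees of rank one are halfspaces. So for unrestricted $D$, Theorem VI.1 fails at $r=1$ with any constant in place of $1+\gamma$, unless NP = RP.

Finally, no learner with deterministic hypotheses can in general guarantee error below $2\eta$ from corrupted samples [Bshouty et al., 2002].

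## VII. Other Conciseness Criteria

Grafting preserves rank but adds leaves. For product distributions, a random restriction can take its place, and this preserves the number of leaves as well. Let $\mathrm{OPT}^{(s)}$ be the least error of a tree with at most $s$ leaves.

**Theorem VII.0:** Let $s\ge2$, $0<\gamma\le1$ and $0<\varepsilon,\delta<1$. Let $D$ be a product distribution in which every literal has probability at most $\rho$, and let the labels be arbitrary. From $(s/(\gamma\varepsilon))^{O(1)}\log(n/\delta)$ uncorrupted examples we can find, with probability at least $1-\delta$, a tree with at most $s$ leaves and error at most $(1+\gamma)\mathrm{OPT}^{(s)}+\varepsilon$. The time is
$$n^{O(\log(s/\gamma))}\,(1/\varepsilon)^{O(\log s)}\,\log^{O(1)}(2/\delta).$$

**Proof:** In this proof let $\xi=\gamma/(8s)$ and $\kappa=\xi\varepsilon/16$, and let $d$ be the least integer with $\lambda^d\le\kappa$. Then $d=O(\log(s/(\gamma\varepsilon)))$.

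Draw a sample $S$ of size $O((s+d)\kappa^{-2}\log(n/\delta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the weight of each of the following events is within $\kappa$ of its probability:

(i) $x\in\mathrm{Ball}(Y)$, for a term $Y$ of width $d$;

(ii) $x$ satisfies $C$ and $B(x)\ne y$, for a term $C$ of width at most $s$ and a tree $B$ with at most $s$ leaves.

Assume this. By Lemma VI.0, every ball in (i) then has weight at most $2\kappa$.

*The procedure.* Start with a leaf $B$, and perform the following round $\lceil\log_2(2/\varepsilon)\rceil$ times.

Let $E$ be the examples misclassified by $B$, and let $\beta=\mu(E)$. If $\beta\le\varepsilon/2$, return $B$, whose error is then at most $\varepsilon$. Otherwise let $R$ be the set of variables tested by $B$, and call a term $C$ *dense* if $\mu(E[C])\ge\xi\beta$.

Let $\mathcal F$ be the family of terms of width at most $d$ that consist of a dense term, at most one further literal, and some literals on $R$. Among the reduced trees with at most $s$ leaves whose nodes all have terms in $\mathcal F$, find one of least sample error. This tree is the new $B$.

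*Time.* By Lemma IV.1(a), each dense term is contained in $Z(E[U])$ for a dense term $U$ of width $O(\log(1/\xi))$. Such a consensus has fewer than $d$ literals. Otherwise Lemma IV.1(b) would give a ball of weight more than $\xi\varepsilon/4=4\kappa$. (If this happens, the sample is bad and we give up.)

Since $|R|\le\min(s,n)$, the family $\mathcal F$ can be listed in time polynomial in $|S|$ and in
$$n^{O(\log(1/\xi))}\,2^d\,(2\min(s,n)+1)^d\le n^{O(\log(s/\gamma))}(1/\varepsilon)^{O(\log s)}.$$
The new tree is found by dynamic programming over pairs of a term in $\mathcal F$ and a number of leaves.

*Error.* Let $A$ be a reduced tree attaining $\mathrm{OPT}^{(s)}$. Call a node of $A$ *light* if its term is not dense. Descendants of light nodes are light. For $z\in X_n$, form $A_z$ by replacing each light node that tests a variable outside $R$ by the subtree that $z$ selects.

Draw $z$ from $D$, independently of $(x,y)$. If $x$ reaches no light node, then $A_z(x)=A(x)$. Otherwise let $C$ be the term of the first light node that $x$ reaches. Then $A_z(x)=A(x')$, where $x'$ agrees with $x$ on $R$ and on the variables of $C$, and agrees with $z$ elsewhere. Given that $x$ satisfies $C$, the instances $x$ and $x'$ have the same distribution, because $D$ is a product distribution. Moreover $B(x')=B(x)$. Therefore
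$$\mathbf E_z\,\mathrm{Prob}\{A_z\ne B\}=\mathrm{Prob}\{A\ne B\}.$$
Every tree $P$ satisfies
$$e(P)=e(B)+\mathrm{Prob}\{P\ne B\}-2\,\mathrm{Prob}\{P\ne B,\ B\ne y\}.$$
There are at most $s$ topmost light nodes. Hence
$$\mathbf E_z\,e(A_z)-e(A)\le2\,\mathrm{Prob}\{x\text{ reaches a light node},\ B(x)\ne y\}\le2s(\xi\beta+\kappa).$$

Fix a $z$ that does at least as well as the average, and prune $A_z$ at level $d$. This adds at most $s\rho^d\le s\kappa$ to the error. The resulting tree has at most $s$ leaves, and the terms of all its nodes lie in $\mathcal F$. So the new sample error satisfies
$$\beta'\le\mathrm{OPT}^{(s)}+2s\xi\beta+(3s+1)\kappa\le\mathrm{OPT}^{(s)}+\frac{\gamma}{4}\beta+\frac{\varepsilon}{32}.$$
After the last round, the sample error is at most $(1+\gamma)\mathrm{OPT}^{(s)}+\varepsilon/16+\varepsilon/2$. The true error exceeds it by at most $\kappa$. ■

The passage from $A$ to the pruned $A_z$ increases neither rank nor height. So bounds on these may be imposed on both the optimum and the output, by adding them to the dynamic program.

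## VIII. Summary and Conclusions

Pruning a consistent tree of minimum rank can give error near $1/2$ when a tree of rank one is almost perfect. A nearly optimal tree of any fixed rank can nevertheless be learned in polynomial time, because the errors of the current tree locate the part of an optimal tree that it lacks. The result holds for arbitrary labels, for every spread distribution, and for corrupted samples. Its exponent of $n$ is optimal up to a constant factor under the noisy parity conjecture. For product distributions with bounded bias, a related method keeps an exact bound on the number of leaves.

Three questions remain. The exponent of $1/\varepsilon$ in Theorem VI.1 grows like $\log r$, and we do not know whether it can be made independent of $r$. Theorem VII.0 uses independence of the variables, and it may hold for all spread distributions. Finally, attributes that are almost always zero make the spread parameters poor, so product distributions with arbitrary biases appear to need a further idea.
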